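# Design-based Recovery of Inter-block Information in Incomplete Block Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incomplete block designs are commonly analyzed by least squares with an adjustment for blocks. The adjusted estimator is unbiased under randomization, but it discards the information in the block totals. Under a normal model, this information can be recovered with no risk of losing precision. We ask whether the same is true when the potential outcomes are fixed and arbitrary. For every balanced incomplete block design with sufficiently many blocks, and for many unbalanced designs, we construct an estimator with smaller mean squared error, averaged over pairwise contrasts, in every finite population where the adjusted estimator has positive variance. For bounded outcomes, it is also asymptotically at least as precise as any linear unbiased estimator with fixed coefficients. Both bias and averaging are necessary. No unbiased estimator improves uniformly on the adjusted estimator, and in a balanced design, up to null sets, no estimator does so for a single pairwise contrast.

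## 1 Introduction

In a multisite trial with many treatments, each site may be able to run only a few of them. An incomplete block design (IBD) accommodates this by randomizing a subset of treatments to each block. Its data carry two kinds of information. Treatments can be compared within blocks, and block totals can be compared across blocks that received different subsets. The second comparison is valuable when blocks are alike and noisy when they are not.

Koo and Pashley (2024) develop design-based inference for IBDs. For the balanced incomplete block design (BIBD), they compare the Horvitz-Thompson (HT) estimator with the adjusted estimator, which uses only within-block comparisons. Either can have the smaller variance, and they caution against choosing by estimated standard errors. This raises a question: can an analyst who starts from the adjusted estimator use the block totals without being worse off in any population? We show that the answer is yes for the average error over contrasts, once there are enough blocks. The adjusted estimator is therefore inadmissible under randomization alone.

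Recovery of inter-block information goes back to Yates (1940). Graybill and Deal (1959), Shah (1964), Stein (1966), and Brown and Cohen (1974) give combined estimators that are uniformly better than the adjusted estimator under an additive normal model. Their risks are averages over normal errors, so they give no guarantee for a particular set of potential outcomes. Brown (1990) finds a related improvement on least squares in normal regression with a random design. Caliński and Kageyama (2000) derive the combined analysis from the randomization, assuming constant treatment effects.

In the design-based literature, the classical results establish admissibility. Godambe and Joshi (1965) prove that the HT estimator is admissible among unbiased estimators, and Joshi (1979) shows that finite-population sample means have no Stein effect. Aronow and Lopatto (2026) and Sudijono et al. (2026) give recent admissibility results for bounded and binary outcomes. Karwa and Airoldi (2023) study how admissibility of the HT estimator fails when group sizes are random. Lin (2013), Cohen and Fogarty (2020), and Chang (2023) construct adjustments that do no harm asymptotically, under moment conditions. To our knowledge, no earlier method recovers inter-block information with an exact guarantee for every finite population.

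The main obstacle is a population whose variability sits in a few blocks, where it may go unobserved. We handle such populations with a skewness correction. Once its center and scale are fixed, this correction is monotone in the contribution of each replicate of the design, so its covariance with the estimation error has a known sign.

## 2 Setup and design

### 2.1 Potential outcomes and estimands

There are $T\ge3$ treatments and $K$ blocks, with $n_k$ units in block $k$. Unit $i$ has a fixed vector of potential outcomes $Y_i\in\mathbb R^T$. A *population* is any choice of these vectors. Let $\bar Y_k$ be their mean in block $k$, and let $S_k^2(z)$ be the within-block variance of $Y_i(z)$, with divisor $n_k-1$.

Write $\bar Y=K^{-1}\sum_k\bar Y_k$ and $P=I-\mathbf 1\mathbf 1^\top/T$. The estimand is $\theta=P\bar Y$, which determines every contrast $g^\top\bar Y=g^\top\theta$ with $g^\top\mathbf 1=0$. Other block weights $w_k$ are covered by rescaling the outcomes in block $k$ by $Kw_k$. We measure an estimator $\delta$ by
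$$\operatorname{mse}(\delta)=\mathrm E|\delta-\theta|^2,$$
where $|\cdot|$ is the Euclidean norm. When $\delta^\top\mathbf 1=0$, this is $(T-1)/2$ times the average mean squared error of the pairwise contrasts.

Decompose $\bar Y_k=\bar Y+\beta_k\mathbf 1+v_k$ with $v_k^\top\mathbf 1=0$, so that $\beta_k$ is a block effect and $v_k$ is a block-by-treatment interaction. Define
$$\varsigma_k^2=\sum_z\frac{S_k^2(z)}{n_k},\qquad \sigma_k^2=|v_k|^2+\varsigma_k^2,\qquad S=\sum_k\sigma_k^2,\qquad D=S+\sum_k\beta_k^2 .$$
Thus $S$ measures the variability left after adjusting for blocks, and $D$ measures the total variability.

### 2.2 Replicated incomplete block designs

Fix a *base design*: a list $\omega_1,\dots,\omega_m$ of subsets of $t$ treatments, with $2\le t<T$ and repeats allowed. Let $K=rm$, and let each $n_k$ be divisible by $t$. In the first stage, $r$ copies of the list are completely randomized to the blocks, and block $k$ receives the subset $R_k$. In the second stage, independently across blocks, the units of block $k$ are completely randomized in equal numbers to the treatments in $R_k$.

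**Assumption 1.**

1. The graph that joins two treatments whenever they share a subset is connected.
2. For all $z\ne z'$, some subset contains $z$ but not $z'$.
3. If $t=2$, the graph is not bipartite.

Every BIBD satisfies Assumption 1. The assumption concerns only the design.

Our estimator uses an auxiliary randomization at the analysis stage. Create slots $(j,a)$ for $j\le r$ and $a\le m$. For each subset $\omega$, distribute the blocks with $R_k=\omega$ at random among the slots with $\omega_a=\omega$. The resulting *slot map* is a uniformly random bijection between blocks and slots. Write $a(k)$ for the second index of the slot of block $k$. The blocks in slots $(j,1),\dots,(j,m)$ form the *replicate* $G_j$. Given $\mathcal G=(G_1,\dots,G_r)$, the replicates are independent experiments with the base design.

## 3 Estimation in IBD

### 3.1 The adjusted estimator and its linear competitors

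Let $\widehat Y_k(z)$ be the observed mean under treatment $z$ in block $k$, which we call a cell mean. Let $X_k\in\mathbb R^T$ have entries $\widehat Y_k(z)$ for $z\in R_k$ and zero elsewhere. For a subset $\omega$ with indicator vector $\mathbf 1_\omega$, put $I_\omega=\operatorname{diag}(\mathbf 1_\omega)$ and $P_\omega=I_\omega-\mathbf 1_\omega\mathbf 1_\omega^\top/t$. Define
$$F=\sum_{a=1}^mP_{\omega_a},\qquad Q_j=\sum_{k\in G_j}P_{R_k}X_k,\qquad \widehat\theta^{\rm adj}=\frac1rF^+\sum_{j=1}^rQ_j ,$$
where $F^+$ is the Moore-Penrose inverse. Connectedness gives $F^+F=P$, so $\widehat\theta^{\rm adj}$ is unbiased. It is the additive least squares estimator computed from the cell means. In a BIBD, its pairwise contrasts are the adjusted estimators of Koo and Pashley (2024).

Let $V_j\in\mathbb R^{mt}$ list the cell means of replicate $j$ in slot order, each minus the average of that replicate's cell means under the same treatment. For a contrast $g$ and $\alpha\in\mathbb R^{mt}$, put
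$$\widehat\tau_\alpha(g)=g^\top\widehat\theta^{\rm adj}-\frac1r\sum_{j=1}^r\alpha^\top V_j .$$
These estimators are unbiased. They include every unbiased linear combination of cell means whose coefficients depend only on the treatment and the assigned subset. The HT estimator is one of them, as is Yates's combination with any fixed weight.

One combination of the cell means plays a special role. Under Assumption 1, there are $T\times T$ matrices $B_1,\dots,B_m$ with
$$B_aI_{\omega_a}=B_a,\qquad P_{\omega_a}B_a=P_{\omega_a},\qquad \sum_aB_a=0; \tag{1}$$
see Supplementary Material A.2. Fix one such choice and set $\Delta_j=\sum_{k\in G_j}B_{a(k)}X_k$. This statistic has mean zero, and its expected inner product with $Q_j$ is nonnegative in every population.

### 3.2 A combined estimator

Let $r\geq3$ and $\ell=\log r$. For a set $J$ of replicates, let $\bar Q_J$ be the mean of the $Q_j$ over $J$, and let $A_J=\sum_{j\in J}|Q_j-\bar Q_J|^2$. Write $\bar Q$ for the mean over all replicates. Define
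$$d^2=\min_{\mu\in\mathbb R}\sum_k\sum_{z\in R_k}\{\widehat Y_k(z)-\widehat\theta^{\rm adj}(z)-\mu\}^2,\qquad s=d/\ell^2,$$
$$\phi(u,s)=\frac{u^2}{u^2+s^2},\qquad \psi(u,s)=u\,\phi(u,s),$$
with $\phi(0,0)=0$. We use three corrections.

*Inter-block correction.* Let $J_1=\{1,\dots,\lfloor r/2\rfloor\}$, and let $J_2$ be its complement. Put
$$h_1=\phi(A_{J_2}^{1/2},s)\sum_{j\in J_1}\Delta_j+\phi(A_{J_1}^{1/2},s)\sum_{j\in J_2}\Delta_j .$$
The weights are ratios of sums of squares, as in the normal theory. Fitting a correction on a separate part of the experiment follows Aronow and Middleton (2013).

*Skewness correction.* Let $x_+$ and $x_-$ denote positive and negative parts. Put
$$u_\pm(z)=\Big[\sum_{j=1}^r\{Q_j(z)-\bar Q(z)\}_\pm^2\Big]^{1/2},\qquad h_2(z)=\psi(u_+(z),s)-\psi(u_-(z),s).$$
If one replicate is an outlier, subtracting a multiple of $h_2$ reduces its influence.

*Regression correction.* Use $J_0=\{1,\dots,\lceil r/\ell\rceil\}$ as a pilot. Let $s_0^2=A_{J_0}/|J_0|$, and let $\widehat\mu(z)$ average the pilot's cell means under $z$. Let $\mathcal E$ be the event that $s_0>0$ and $|\widehat Y_k(z)-\widehat\mu(z)|\le\ell s_0$ for all $k$ and all $z\in R_k$. With sums over $j\notin J_0$, define
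$$V=\sum_jV_j,\qquad \widehat N=\frac1r\sum_j(Q_j-F\widehat\mu)V_j^\top,\qquad \widehat M=\frac1r\sum_jV_jV_j^\top .$$
Set $h_3=\widehat N(\widehat M+s_0^2I/\ell)^{-1}V$ on $\mathcal E$, and $h_3=0$ otherwise.

The combined estimator is $\widetilde\theta=\ell^{-1}\widetilde\theta_1+(1-\ell^{-1})\widetilde\theta_2$, where
$$\widetilde\theta_1=\widehat\theta^{\rm adj}-\frac{F(\ell^{-1}h_1+h_2)}{r\ell^4},\qquad \widetilde\theta_2=\widehat\theta^{\rm adj}-\frac{F^+h_3}{r}.$$
Averaging $\widetilde\theta$ over the auxiliary randomization gives a nonrandomized estimator. By Jensen's inequality, that estimator also satisfies Theorems 4.1 and 4.2 below.

## 4 Precision in IBD

### 4.1 Finite-sample improvement on the adjusted estimator

All theorems are proved in Supplementary Material B. The following is our main result.

**Theorem 4.1.** *Under Assumption 1, there are $r_0$ and $c>0$, depending only on the base design, such that for all $r\ge r_0$, all block sizes, and every population with $S>0$,*
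$$\operatorname{mse}(\widetilde\theta)\le\operatorname{mse}(\widehat\theta^{\rm adj})-\frac{c}{r^2(\log r)^6}\,\frac{S^2}{D}.$$
*If $S=0$, both estimators equal $\theta$.*

The threshold $r_0$ does not depend on the population. Block effects may be arbitrarily large, treatment effects may vary freely, and one potential outcome may exceed all others by any factor.

Each correction has its own role in the proof. The inter-block correction gains when $S$ is spread over many blocks. The skewness correction gains when one block carries an appreciable share of $S$. Together they leave a margin in every population, and this margin covers the largest possible loss from the regression correction.

### 4.2 Asymptotic precision

The regression correction turns this small margin into a first-order gain whenever a linear estimator offers one.

**Theorem 4.2.** *Under Assumption 1, for every contrast $g$ and every $C_0<\infty$,*
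$$\limsup_{r\to\infty}\ \sup\ K\left[\mathrm E(g^\top\widetilde\theta-g^\top\theta)^2-\operatorname{var}\{\widehat\tau_\alpha(g)\}\right]\le0,$$
*where the supremum is over all block sizes, all populations with $|Y_i(z)|\le C_0$ for all $i,z$, and all $|\alpha|\le C_0$.*

The coefficient $\alpha$ may be chosen with full knowledge of the potential outcomes. In particular, $\widetilde\theta$ is asymptotically at least as precise as the better of the HT and adjusted estimators, separately for each contrast.

### 4.3 The need for bias

The estimators of Graybill and Deal (1959) and Brown and Cohen (1974) are unbiased under their model. This feature of the normal theory has no design-based counterpart.

**Theorem 4.3.** *Suppose that the base design is connected, and let $r\ge1$. Let $\delta$ be any function of the assignment and the observed outcomes such that $\mathrm E\delta=\theta$ and $\operatorname{mse}(\delta)\le\operatorname{mse}(\widehat\theta^{\rm adj})$ in every population. Then $\delta=\widehat\theta^{\rm adj}$ on every data set.*

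## 5 BIBD: Illustration and comparisons

### 5.1 Comparison with the Horvitz-Thompson estimator

In the BIBDs of Koo and Pashley (2024), each subset in use is assigned to $r$ blocks. For given $T$ there are finitely many such base designs, so Theorem 4.1 applies whenever $K$ exceeds a threshold depending only on $T$.

Let $e=T(t-1)/\{t(T-1)\}$ be the efficiency factor. One solution of (1) is $B_a=(P_{\omega_a}-ePI_{\omega_a})/(1-e)$. With this choice, $\sum_j\Delta_j$ is proportional to the difference between the adjusted and HT estimators of $\theta$.

To see the size of the gain, suppose that treatment effects are constant. Write $S_w^2=K^{-1}\sum_kS_k^2(z)/n_k$ and $S_{bb}^2=(K-1)^{-1}\sum_k\beta_k^2$. For a pairwise contrast, the formulas of Koo and Pashley (2024, Section 5) give the variances
$$\frac{2T}{K}\,\frac{S_w^2}{e}\quad\text{(adjusted)},\qquad \frac{2T}{K}\{eS_w^2+(1-e)S_{bb}^2\}\quad\text{(HT)}.$$
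Suppose that outcomes are bounded and that $S_w^2$ and $S_{bb}^2$ have the same positive limit, as under uninformative blocking. By Theorem 4.2, the mean squared error of the combined estimator is then asymptotically at most $e$ times that of the adjusted estimator. For $T=3$ and $t=2$, this is a reduction of at least 25%.

The HT estimator cannot replace the adjusted estimator in Theorem 4.1. With equal block sizes it consists of sample means, and a standard argument, recalled in Supplementary Material B.3, shows that no estimator dominates it.

### 5.2 A single pairwise contrast

**Theorem 5.1.** *Consider a BIBD with any $r\ge1$, and let $g$ be the contrast between two treatments. Suppose that a measurable estimator $\delta$ of $g^\top\theta$ has mean squared error at most that of $g^\top\widehat\theta^{\rm adj}$ in every population. Then, for each assignment, $\delta=g^\top\widehat\theta^{\rm adj}$ for Lebesgue-almost every vector of observed outcomes.*

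In particular, no estimator that is continuous in the outcomes dominates a single adjusted pairwise contrast. Theorems 4.1 and 5.1 together exhibit a Stein phenomenon under randomization: the contrasts can be improved jointly but not one at a time. This happens already with three treatments.

## 6 Discussion

Uniform improvement from inter-block information needs neither normality, additivity, nor a distribution for the block effects. Without those assumptions, it needs some bias and a loss that combines several contrasts.

Our proof requires $\log r$ to exceed a design-dependent constant, so the resulting $r_0$ is far beyond the size of real experiments. Theorem 4.1 settles what is possible, but it does not recommend our tuning sequences for practice. It remains open to find the smallest number of blocks at which the adjusted estimator is inadmissible. Designs that put a common control in every block violate Assumption 1 and are not covered by Theorem 4.1. We have also not developed confidence intervals for the combined estimator.

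---

# Supplementary Material

Section A collects identities and moment bounds. Section B proves the theorems, using three lemmas that are proved in Section C.

## A Useful expressions

Throughout this section, Assumption 1 holds. The symbols $c$ and $C$ denote positive constants that may change from line to line. They depend only on the base design and on the orders of the moments involved. We write $\|\cdot\|_q$ for the $L^q$ norm.

Adding a common vector to every $Y_i$ changes neither $\widehat\theta^{\rm adj}-\theta$ nor any of $d,h_1,h_2,h_3$. In this section, and in the proofs of Theorems 4.1 and 4.2 and their lemmas, we therefore take $\bar Y=0$. If $S=0$, all $Q_j$ and all three corrections vanish, so we also take $S>0$. Write
$$X_k=\beta_k\mathbf 1_{R_k}+U_k,\qquad U_k=I_{R_k}v_k+\varepsilon_k,$$
where $\varepsilon_k$ is the second-stage sampling error. Define
$$\xi=\sum_jQ_j,\qquad \sigma=\max_k\sigma_k,\qquad \nu=\frac{\sigma^2}{S},\qquad \Omega=1+\Big(\sum_k|U_k|^2/S\Big)^{1/2}.$$
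Then $1/K\le\nu\le1$ and $\widehat\theta^{\rm adj}-\theta=F^+\xi/r$. Since $Q_j=\sum_{k\in G_j}P_{R_k}U_k$, we also have $\sum_j|Q_j|^2\le m\Omega^2S$.

### A.1 Moments within blocks

For independent centered random vectors of fixed dimension and $q\ge2$, the Marcinkiewicz-Zygmund inequality gives
$$\Big\|\sum_jW_j\Big\|_q^2\le C\sum_j\|W_j\|_q^2. \tag{S1}$$

The units assigned to $z$ in block $k$ can be drawn by splitting the block at random into groups of size $t$ and choosing one unit from each group. Given the groups, $\widehat Y_k(z)$ has mean $\bar Y_k(z)$ and is an average of $n_k/t$ independent terms. The square of each centered term is at most the sum of $\{Y_i(z)-\bar Y_k(z)\}^2$ over its group. Thus (S1) and Minkowski's inequality give, conditionally on any slot map,
$$\|\varepsilon_k\|_q\le C\varsigma_k,\qquad \|U_k\|_q\le C\sigma_k,\qquad \|\Omega\|_q\le C. \tag{S2}$$

Let $\Sigma_k$ be the within-block covariance matrix of the $Y_i$, with divisor $n_k-1$. Given $R_k=\omega$, the vector $\varepsilon_k$ has mean zero and covariance $I_\omega\{t\operatorname{diag}(\Sigma_k)-\Sigma_k\}I_\omega/n_k$. Hence
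$$n_k\,\mathrm E(|P_\omega\varepsilon_k|^2\mid R_k=\omega)=(t-2)\sum_{z\in\omega}S_k^2(z)+\mathbf 1_\omega^\top\Sigma_k\mathbf 1_\omega/t .$$
Average this over the base design. For $t\ge3$, keep the first term. For $t=2$, keep the second, noting that $\sum_a\mathbf 1_{\omega_a}\mathbf 1_{\omega_a}^\top$ is positive definite for a connected nonbipartite graph. Together with $v_k^\top Fv_k\ge c|v_k|^2$, this gives
$$\mathrm E|P_{R_k}\varepsilon_k|^2\ge c\varsigma_k^2,\qquad \mathrm E|P_{R_k}U_k|^2\ge c\sigma_k^2. \tag{S3}$$
The same covariance formula shows that, for fixed $\mu\in\mathbb R^T$,
$$c(|\bar Y_k-\mu|^2+\varsigma_k^2)\le\mathrm E|X_k-I_{R_k}\mu|^2\le C(|\bar Y_k-\mu|^2+\varsigma_k^2). \tag{S4}$$
The law of a single block's data is unchanged by conditioning on $\mathcal G$, so (S3) and (S4) also hold given $\mathcal G$.

### A.2 Moments within replicates

We first construct the matrices in (1), one column at a time. Fix $z$, and let $e_z$ be the corresponding coordinate vector. A vector in the range of $P_{\omega_a}$ for every $\omega_a\ni z$ sums to zero and, by Assumption 1, is supported on $\{z\}$. It is therefore zero, so the kernels of these projections span $\mathbb R^T$. Choose $x_a\in\ker P_{\omega_a}$ with $\sum_{a:z\in\omega_a}(e_z+x_a)=0$. Set $B_ae_z=e_z+x_a$ if $z\in\omega_a$, and $B_ae_z=0$ otherwise. Then (1) holds.

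Given $\mathcal G$, each slot of replicate $j$ receives a uniformly chosen block of $G_j$. Thus $\Delta_j$, $V_j$ and $\xi$ have conditional mean zero. Applying (S1) given $\mathcal G$ shows that, for any set $J$ of replicates,
$$\|\xi\|_q\le C\sqrt S,\qquad \Big\|\sum_{j\in J}\Delta_j\Big\|_q\le C\sqrt D. \tag{S5}$$

Let $\Xi_j$ be the covariance matrix of $\{\bar Y_k:k\in G_j\}$, with divisor $m-1$. Given $\mathcal G$, the mean vectors of the blocks in slots $a$ and $a'$ have covariance $(\mathbb I[a=a']-1/m)\Xi_j$. By (1), their contribution to $\mathrm E(Q_j^\top\Delta_j\mid\mathcal G)$ is
$$\sum_a\operatorname{tr}(P_{\omega_a}B_a\Xi_j)-m^{-1}\operatorname{tr}\Big(F\sum_aB_a\Xi_j\Big)=\operatorname{tr}(F\Xi_j).$$
Adding the second-stage contribution gives
$$\gamma_j:=\mathrm E(Q_j^\top\Delta_j\mid\mathcal G)=\operatorname{tr}(F\Xi_j)+\sum_{k\in G_j}\mathrm E|P_{R_k}\varepsilon_k|^2. \tag{S6}$$
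Since $F\mathbf 1=0$, the block effects drop out, and $0\le\gamma_j\le C\sum_{k\in G_j}\sigma_k^2$.

Put $\Xi=(K-1)^{-1}\sum_kv_kv_k^\top$. Each replicate is a simple random sample of blocks, so
$$\mathrm E\gamma_j=\operatorname{tr}(F\Xi)+\frac1r\sum_k\mathrm E|P_{R_k}\varepsilon_k|^2,\qquad \mathrm E|Q_j|^2=\mathrm E\gamma_j-\frac{\operatorname{tr}(F^2\Xi)}K .$$
By (S3) and $F^2\preceq mF$, both quantities are at least $cS/r$ when $r\ge2$.

### A.3 Variances of sums over replicates

Suppose that $f_j$ depends only on the blocks and assignments in replicate $j$. Suppose also that its second moment given the slot map is at most $\sum_{k\in G_j}a_k^2$, for fixed numbers $a_k$. Then
$$\operatorname{var}\Big(\sum_{j\in J}f_j\Big)\le C\sum_ka_k^2. \tag{S7}$$

Indeed, the conditional variance given the slot map is at most $\sum_ka_k^2$. The conditional mean is a function $f$ of a uniform permutation. The spectral gap of random transpositions (Diaconis and Shahshahani, 1981) gives
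$$\operatorname{var}(f)\le\frac1{2K}\sum_{k<k'}\mathrm E(f-f^{kk'})^2,$$
where $f^{kk'}$ is computed after exchanging the slots of $k$ and $k'$. Each squared difference is at most 16 times the sum of $a_i^2$ over the blocks in the affected replicates. Summing over pairs proves (S7).

By (S7), both $\sum_J\gamma_j$ and $\sum_J|Q_j|^2$ have variance at most $C\sum_k\sigma_k^4\le C\nu S^2$. Also $\mathrm E|\sum_JQ_j|^2\le CS$, since $\mathrm EQ_j=0$. Now write $A_J=\sum_J|Q_j|^2-|\sum_JQ_j|^2/|J|$. Chebyshev's and Markov's inequalities, with $1/r\le m\nu$, give
$$\operatorname{pr}\Big\{\min\Big(A_J,\sum_{j\in J}\gamma_j\Big)<\frac{cS|J|}r\Big\}\le\frac{C\nu r^2}{|J|^2}. \tag{S8}$$

### A.4 The scale and the weights

Let $d_1^2=\sum_k|X_k|^2$ and $\bar d=(\mathrm Ed_1^2)^{1/2}$. We claim that
$$cD\le\bar d^{\,2}\le CD,\qquad \|d-\bar d\|_2\le C\sigma,\qquad |d-\bar d|\le C\Omega\sqrt S. \tag{S9}$$
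The first statement follows from (S4). For the others, the triangle inequality and $\sum_k\beta_k=0$ give
$$|d-d_1|\le\sqrt K\,|\widehat\theta^{\rm adj}|+(Kt)^{-1/2}\Big|\sum_k\mathbf 1^\top U_k\Big|.$$
The right side is at most $C\Omega\sqrt S$. The last sum has mean zero, so (S5) and (S7) show that the right side has $L^2$ norm at most $C\sqrt{S/r}\le C\sigma$.

Next, $d_1^2=t\sum_k\beta_k^2+\sum_k(2\beta_k\mathbf 1^\top U_k+|U_k|^2)$ has variance at most $C\sigma^2D$ by (S7). Hence $\|d_1-\bar d\|_2\le\|d_1^2-\bar d^{\,2}\|_2/\bar d\le C\sigma$. Finally, $d_1$ and $\bar d$ are both within $C\Omega\sqrt S$ of $(t\sum_k\beta_k^2)^{1/2}$. This proves (S9).

Put $\bar s=\bar d/\ell^2$ and $\lambda=S/(S+\bar s^2)$. Then
$$cS/D\le\lambda\le\min(1,\,C\ell^4S/D). \tag{S10}$$
If $s'$ lies between $s$ and $\bar s$, then $\bar s\le s'+C\Omega\sqrt S$. For such $s'$ and for $0\le u\le\sqrt m\,\Omega\sqrt S$, it follows that
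$$\phi(u,s')\le\frac{C\Omega^2S}{\Omega^2S+\bar s^2}\le C\lambda\Omega^2. \tag{S11}$$
Direct differentiation gives
$$\phi\le\partial_u\psi\le3\phi,\qquad |\partial_s\psi|\le\phi. \tag{S12}$$

## B Proofs

### B.1 Proof of Theorem 4.1

We use one lemma for each correction.

**Lemma B.1.** $\mathrm E(\xi^\top h_1)\ge\lambda S(c-C\nu^{1/2})$ *and* $\mathrm E|h_1|^2\le C\lambda^2D$.

**Lemma B.2.** $\mathrm E(\xi^\top h_2)\ge\lambda S(c\nu^{5/2}-C\ell^{-2})$ *and* $\mathrm E|h_2|^2\le C\lambda^2S$.

**Lemma B.3.** *Let $H$ be a fixed positive semidefinite matrix, and put $\Gamma(h)=2\xi^\top Hh-h^\top Hh$. Let $\mathcal F$ be generated by $\mathcal G$ and the slots and assignments in the pilot, and let $\pi=\operatorname{pr}(\mathcal E\mid\mathcal F)$. For every fixed $T\times mt$ matrix $\Lambda'$,*
$$\mathrm E\Gamma(h_3)\ge\mathrm E\Big[\mathbb I[\pi=1]\Big\{\Gamma(\Lambda'V)-\frac{rs_0^2}{\ell}\operatorname{tr}(H\Lambda'\Lambda'^\top)\Big\}\Big]-C\|H\|\frac{\ell^{15}}{r^{1/4}}\frac{S^2}D .$$

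Let $h=\ell^{-1}h_1+h_2$. Young's inequality, with exponents $5$ and $5/4$, gives $C\ell^{-1}\nu^{1/2}\le c\nu^{5/2}+C'\ell^{-5/4}$. Lemmas B.1 and B.2 therefore yield
$$\mathrm E(\xi^\top h)\ge\lambda S(c\ell^{-1}-C\ell^{-5/4})\ge c\lambda S/\ell$$
for all $r$ above a threshold depending only on the base design. By the same lemmas and (S10), $\mathrm E|h|^2\le C\ell^2\lambda S$.

Since $\xi^\top\mathbf 1=0$, we have $(F^+\xi)^\top Fh=\xi^\top h$. After increasing the threshold,
$$\begin{aligned}r^2\{\operatorname{mse}(\widehat\theta^{\rm adj})-\operatorname{mse}(\widetilde\theta_1)\}&=2\ell^{-4}\mathrm E(\xi^\top h)-\ell^{-8}\mathrm E|Fh|^2\\&\ge(c\ell^{-5}-C\ell^{-6})\lambda S\ \ge\ c\ell^{-5}S^2/D.\end{aligned} \tag{S13}$$
Lemma B.3 with $H=(F^+)^2$ and $\Lambda'=0$ gives
$$r^2\{\operatorname{mse}(\widehat\theta^{\rm adj})-\operatorname{mse}(\widetilde\theta_2)\}\ge-C\ell^{15}r^{-1/4}S^2/D.$$
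By convexity of squared error,
$$r^2\{\operatorname{mse}(\widehat\theta^{\rm adj})-\operatorname{mse}(\widetilde\theta)\}\ge(c\ell^{-6}-C\ell^{15}r^{-1/4})S^2/D .$$
The theorem follows because $\ell^{21}r^{-1/4}\to0$. $\square$

### B.2 Proof of Theorem 4.2

Take $g\neq0$. Constants may now depend on $g$ and $C_0$, and all remainders are uniform over the set in the theorem. Boundedness gives $D\le Cr$, $\sigma\le C$ and $s_0\le C$.

If $S\le r/\ell$, then Theorem 4.1 and (S5) give $r\operatorname{mse}(\widetilde\theta)\le C/\ell$, which suffices.

Suppose that $S>r/\ell$, so that $\nu\le C\ell/r$. By (S8), $s_0^2\ge c/\ell$ except with probability at most $C\ell^3/r$. For large $r$, this lower bound implies $\ell s_0\ge2C_0$, in which case $\mathcal E$ must occur. Hence $\operatorname{pr}(\pi<1)\le C\ell^3/r$.

Put $\tilde g=F^+g$. Apply Lemma B.3 with $H=\tilde g\tilde g^\top$ and $\Lambda'=\tilde g\alpha^\top/|\tilde g|^2$ to obtain
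$$\begin{aligned}r^2\mathrm E(g^\top\widetilde\theta_2-g^\top\theta)^2&=\mathrm E(\tilde g^\top\xi)^2-\mathrm E\Gamma(h_3)\\&\le\mathrm E(\tilde g^\top\xi-\alpha^\top V)^2+\mathrm E\{\mathbb I[\pi<1](\tilde g^\top\xi)^2\}+o(r).\end{aligned}$$
The second term is $o(r)$ by (S5) and the Cauchy-Schwarz inequality. For the first term, note that
$$r\{\widehat\tau_\alpha(g)-g^\top\theta\}=\tilde g^\top\xi-\alpha^\top V-\sum_{j\in J_0}\alpha^\top V_j .$$
The left side has second moment $O(r)$, and the last sum has second moment $O(r/\ell)$. The first term is therefore $r^2\operatorname{var}\{\widehat\tau_\alpha(g)\}+o(r)$.

Finally, (S13) gives $\operatorname{mse}(\widetilde\theta_1)\le C/r$. By convexity, replacing $\widetilde\theta_2$ with $\widetilde\theta$ increases the mean squared error of the contrast by at most $C/(r\ell)$. $\square$

### B.3 Proof of Theorem 4.3

We use the Pólya prior of Meeden et al. (1985), applied within blocks. Under this prior the adjusted estimator is the posterior mean of a quantity other than $\theta$, and unbiasedness makes that sufficient.

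Let $\eta=\delta-\widehat\theta^{\rm adj}$. In every population,
$$\mathrm E\eta=0,\qquad 2\mathrm E(\eta^\top\widehat\theta^{\rm adj})+\mathrm E|\eta|^2\le0. \tag{S14}$$
Suppose that $\eta\ne0$ on some data set. Among such data sets, choose one that minimizes $\sum_k|\mathcal A_k|$, where $\mathcal A_k$ is the set of distinct outcomes observed in block $k$.

Consider the populations in which the $n_kT$ potential outcomes of block $k$ take exactly the values in $\mathcal A_k$, for every $k$. Give each a prior probability proportional to $\prod_k\prod_{x\in\mathcal A_k}(N_{kx}-1)!$, where $N_{kx}\ge1$ counts the potential outcomes equal to $x$ in block $k$. This prior has finite support. Under the joint law of the population and the assignment, the chosen data set has positive probability. By minimality, $\eta=0$ unless every value in every $\mathcal A_k$ is observed in its block.

Suppose that all these values are observed, with counts $n_{kx}\ge1$. By the Dirichlet integral, the posterior law of the unobserved outcomes in block $k$ is that of independent draws from a probability vector with a Dirichlet$(n_{kx}:x\in\mathcal A_k)$ distribution. Each unobserved outcome thus has posterior mean equal to the observed block mean $\bar x_k$. A fraction $1/t$ of the outcomes under each $z\in R_k$ is observed, so
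$$\mathrm E(\bar Y_k\mid\text{data})=\bar x_k\mathbf 1+t^{-1}P_{R_k}X_k,\qquad \mathrm E(tmF^+\bar Y\mid\text{data})=\widehat\theta^{\rm adj}.$$
These identities hold whenever $\eta\neq0$. Under the joint law, therefore,
$$\mathrm E(\eta^\top\widehat\theta^{\rm adj})=tm\,\mathrm E(\eta^\top F^+\bar Y)=0,$$
where the last step conditions on the population and uses unbiasedness. Averaging (S14) over the prior gives $\mathrm E|\eta|^2=0$, a contradiction. $\square$

For the remark on the HT estimator in Section 5.1, group the outcomes by treatment instead of by block. With equal block sizes, the HT estimator is then the posterior mean of $\theta$ itself whenever all values are observed. The cross term in the risk difference vanishes without any unbiasedness requirement, and the same contradiction follows.

### B.4 Proof of Theorem 5.1

We find a Gaussian family in which the conditional mean of the error is proportional to the score, and then use the differential inequality of Hodges and Lehmann (1951).

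Take $g=e_1-e_2$, and define
$$b=\frac{t-1}{t+1},\qquad w=e_1+e_2+\frac{\mathbf 1}{t-1},\qquad \Sigma=I+ww^\top+bgg^\top .$$
For every subset $\omega$ of size $t$,
$$I_\omega\Sigma P_\omega g=(1+2b)I_\omega g. \tag{S15}$$
This is immediate if $\omega$ contains both or neither of treatments 1 and 2. If it contains 1 but not 2, then $P_\omega g=e_1-\mathbf 1_\omega/t$, and the left side equals $\{1+(1+b)(t-1)/t\}e_1=(1+2b)e_1$. The remaining case is symmetric.

For $\vartheta\in\mathbb R$, generate the potential outcomes of unit $i$ in block $k$ as
$$Y_i=\vartheta g+\zeta_kw+\sqrt b\,\zeta_k'g+\sqrt{n_k/t}\;\epsilon_i,$$
where the $\zeta_k$, the $\zeta'_k$ and all coordinates of the $\epsilon_i$ are independent standard normal variables. Given the assignment, the vector $y$ of observed outcomes is Gaussian with a nonsingular covariance $\Sigma_y$. Its mean is $\vartheta x$, where $x_i=g_z$ if unit $i$ receives treatment $z$.

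In a BIBD, $g^\top\widehat\theta^{\rm adj}=\frac{T-1}{K(t-1)}\sum_kg^\top P_{R_k}X_k$. If unit $i$ in block $k$ receives $z$, then
$$\operatorname{cov}(X_k,y_i)=I_{R_k}\Sigma e_z,\qquad \operatorname{cov}(g^\top\bar Y_k,y_i)=(2b+1/t)g_z .$$
The error $g^\top(\widehat\theta^{\rm adj}-\theta)$ has mean zero given the assignment. By (S15), its covariance with $y$ is $\kappa x$, where
$$\kappa=\frac1K\Big\{\frac{(1+2b)(T-1)}{t-1}-2b-\frac1t\Big\}>0 .$$
Its conditional mean given the data is therefore $\kappa x^\top\Sigma_y^{-1}(y-\vartheta x)$, which is $\kappa$ times the score for $\vartheta$.

Let $\eta=\delta-g^\top\widehat\theta^{\rm adj}$ and $f(\vartheta)=\mathrm E_\vartheta\eta$. The assumed risk inequality makes $\eta$ square integrable for every $\vartheta$, so $f$ can be differentiated under the integral sign. Averaging the risk inequality over the Gaussian law gives
$$f^2+2\kappa f'\le\mathrm E_\vartheta\eta^2+2\kappa f'\le0 .$$
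Thus $f$ is nonincreasing, and $(1/f)'\ge1/(2\kappa)$ wherever $f\ne0$. If $f$ were negative somewhere, then $1/f$ would stay negative to the right while increasing at least linearly, which is impossible. A positive value is excluded in the same way by moving to the left. Hence $f\equiv0$ and $\mathrm E_\vartheta\eta^2=0$. The result follows because $y$ has a positive density for each assignment. $\square$

## C Proof of Lemmas

### C.1 Proof of Lemma B.1

Let $h_1^*$ be $h_1$ with $s$ replaced by $\bar s$. Given $\mathcal G$, the replicates are independent and the $\Delta_j$ are centered. By (S6),
$$\mathrm E(\xi^\top h_1^*)=\mathrm E\Big\{\phi(A_{J_2}^{1/2},\bar s)\sum_{j\in J_1}\gamma_j+\phi(A_{J_1}^{1/2},\bar s)\sum_{j\in J_2}\gamma_j\Big\}.$$
The integrand is nonnegative. By (S8), it is at least $c\lambda S$ with probability at least $1-C\nu$. Hence $\mathrm E(\xi^\top h_1^*)\ge c\lambda S(1-C\nu)$.

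For $u=A_{J_1}^{1/2}$ or $u=A_{J_2}^{1/2}$, (S9) and (S11) give
$$|\phi(u,s)-\phi(u,\bar s)|=\phi(u,s)\frac{|s^2-\bar s^2|}{u^2+\bar s^2}\le C\lambda\Omega^3\frac{|d-\bar d|}{\bar d},$$
where we used $d+\bar d\le C\Omega\bar d$. Apply Hölder's inequality with exponent 2 for $d-\bar d$, and exponent 6 for each of $\xi$, $\Omega^3$ and the sum of the $\Delta_j$. By (S2), (S5) and (S9),
$$\mathrm E|\xi^\top(h_1-h_1^*)|\le C\lambda\sigma\sqrt S=C\lambda S\nu^{1/2}.$$
This proves the first bound. The second follows from (S2), (S5), (S11) and the Cauchy-Schwarz inequality. $\square$

### C.2 Proof of Lemma B.2

Let $u_\pm^*$ and $h_2^*$ be $u_\pm$ and $h_2$ with $\bar Q$ replaced by $0$ and $s$ replaced by $\bar s$. All of $u_\pm(z)$ and $u_\pm^*(z)$ are at most $\sqrt m\,\Omega\sqrt S$, and $|u_\pm(z)-u_\pm^*(z)|\le|\xi|/\sqrt r$. By (S11) and (S12),
$$|h_2|\le C\lambda\Omega^3\sqrt S,\qquad |h_2-h_2^*|\le C\lambda\Omega^2\big(r^{-1/2}|\xi|+\ell^{-2}|d-\bar d|\big).$$
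This gives the bound on $\mathrm E|h_2|^2$, and also $\mathrm E|\xi^\top(h_2-h_2^*)|\le C\lambda S\ell^{-2}$.

Given $\mathcal G$, independently repeat both stages of randomization in replicate $j$. Let $Q_j'$ be the new value of $Q_j$, and let $h_2^{*j}$ be the resulting value of $h_2^*$. Since $\mathrm E(\xi\mid\mathcal G)=0$,
$$\mathrm E(\xi^\top h_2^*)=\frac12\,\mathrm E\sum_z\sum_j\{Q_j(z)-Q_j'(z)\}\{h_2^*(z)-h_2^{*j}(z)\}. \tag{S16}$$
Every summand is nonnegative, because $h_2^*(z)$ is a nondecreasing function of $Q_1(z),\dots,Q_r(z)$. If $r\nu$ is below any fixed constant, then $\nu^{5/2}\le C\ell^{-2}$ and the lemma follows. We may therefore assume that $r\nu$ exceeds a large constant.

Choose a block $k$ with $\sigma_k=\sigma$. By (S2), (S3) and the Paley-Zygmund inequality, there are a treatment $z$ and a sign such that
$$\operatorname{pr}\{\pm(P_{R_k}U_k)(z)\ge4c_1\sigma\}\ge c_1,$$
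where $c_1>0$ depends only on the base design. Negating all outcomes leaves $\xi^\top h_2^*$ unchanged, so we take the sign to be positive.

Let $j$ be the replicate containing $k$, which is determined by $\mathcal G$. In the repeated randomization, block $k$ receives a subset omitting $z$ with probability at least $1/m$. With probability at least $c_1/m$, this block thus contributes at least $4c_1\sigma$ to $Q_j(z)$ and zero to $Q_j'(z)$.

The other blocks of $G_j$ are a simple random sample of size $m-1$. Their total contributions to $Q_j(z)$ and to $Q_j'(z)$ have second moments at most $CS/r$. Each total therefore exceeds $c_1\sigma$ in absolute value with probability at most $C/(r\nu)$. Also, $\rho^2=\sum_{i\ne j}\{Q_i(z)\}_+^2$ has mean at most $CS$. By a union bound, for a sufficiently large constant $C_1$, the event
$$Q_j(z)\ge3c_1\sigma,\qquad Q_j'(z)\le c_1\sigma,\qquad \rho^2\le C_1S$$
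has probability at least $c_1/(2m)$.

On this event, monotonicity and (S12) give
$$\begin{aligned}h_2^*(z)-h_2^{*j}(z)&\ge\phi(c_1\sigma,\bar s)\Big\{\sqrt{\rho^2+9c_1^2\sigma^2}-\sqrt{\rho^2+c_1^2\sigma^2}\Big\}\\&\ge c\,\nu\lambda\,\sigma^2/\sqrt S .\end{aligned}$$
Keeping only this summand in (S16) yields $\mathrm E(\xi^\top h_2^*)\ge c\nu\lambda\sigma^3/\sqrt S=c\lambda S\nu^{5/2}$. $\square$

### C.3 Proof of Lemma B.3

By homogeneity, take $\|H\|=1$. Condition on $\mathcal F$. If $\pi=0$, then $h_3=0$, so suppose that $\pi>0$. We temporarily measure outcomes in units in which $s_0=1$. All sums below are over $j\notin J_0$.

*Step 1: the bias caused by conditioning on $\mathcal E$.* Let $\mathcal E_j$ be the event that all cell means of replicate $j$ satisfy the bound defining $\mathcal E$, and let $p_j=\operatorname{pr}(\mathcal E_j^c\mid\mathcal F)$. Then $\pi=\prod_j(1-p_j)$, so
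$$\sum_jp_j\le\kappa:=1+\log(1/\pi).$$
Write $\widetilde{\mathrm E}$ for expectation given both $\mathcal F$ and $\mathcal E$. Under this law the replicates remain independent, and $V_j$ and $Q_j-F\widehat\mu$ are bounded by $C\ell$.

Let $\rho_j^2=\sum_{k\in G_j}|X_k-I_{R_k}\widehat\mu|^2$, so that $|V_j|\le\rho_j$. Given $\mathcal F$, (S2) and (S4) imply $\mathrm E\rho_j^4\le C(\mathrm E\rho_j^2)^2$. Splitting according to $\mathcal E_j$ gives
$$\mathrm E\rho_j^2\le mt\ell^2+Cp_j^{1/2}\,\mathrm E\rho_j^2 .$$
If $p_j$ is below a sufficiently small constant, it follows that $\|\rho_j\|_4\le C\ell$. Since $\mathrm E(V_j\mid\mathcal F)=0$, Hölder's inequality then gives
$$|\widetilde{\mathrm E}V_j|=\frac{|\mathrm E(V_j\mathbb I[\mathcal E_j^c]\mid\mathcal F)|}{1-p_j}\le C\ell p_j^{3/4}.$$
For larger $p_j$, the same bound follows from $|\widetilde{\mathrm E}V_j|\le C\ell$. Consequently,
$$b:=\sum_j|\widetilde{\mathrm E}V_j|\le C\ell r^{1/4}\Big(\sum_jp_j\Big)^{3/4}\le C\ell r^{1/4}\kappa .$$

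*Step 2: the conditional gain.* In this step, $L^q$ norms refer to $\widetilde{\mathrm E}$. Put
$$N=\widetilde{\mathrm E}\widehat N,\qquad M=\widetilde{\mathrm E}\widehat M,\qquad \Lambda=N(M+I/\ell)^{-1},\qquad \widehat\Lambda=\widehat N(\widehat M+I/\ell)^{-1}.$$
Both inverses have operator norm at most $\ell$, so $\Lambda$ and $\widehat\Lambda$ have norm at most $C\ell^3$. By (S1), $\widehat N-N$ and $\widehat M-M$ have $L^4$ norm at most $C\ell^2/\sqrt r$, and $\|V\|_4\le C\ell\sqrt r+b\le C\ell\kappa\sqrt r$. The resolvent identity gives $\|\widehat\Lambda-\Lambda\|_4\le C\ell^6/\sqrt r$. Hence
$$\|h_3-\Lambda V\|_2\le C\ell^7\kappa,\qquad \|h_3\|_2+\|\Lambda V\|_2\le C\ell^4\kappa\sqrt r .$$

Let $x=\|\xi\|_2$. The vector $\xi$ equals $\sum_j(Q_j-F\widehat\mu)$ plus an $\mathcal F$-measurable term, so independence gives
$$\|\widetilde{\mathrm E}(\xi V^\top)-rN\|\le C(x+\ell)b,\qquad \|\widetilde{\mathrm E}(VV^\top)-rM\|\le Cb^2. \tag{S17}$$
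Define $\Phi(\Lambda')=\operatorname{tr}\{H(2\Lambda'N^\top-\Lambda'M\Lambda'^\top)\}$. Combining the last two displays and restoring the original units yields
$$\widetilde{\mathrm E}\,\Gamma(h_3)\ge r\Phi(\Lambda)-C\ell^{11}r^{-1/4}\kappa^2(\sqrt r\,s_0x+rs_0^2). \tag{S18}$$

The matrix $\Lambda$ maximizes $\Phi(\Lambda')-s_0^2\ell^{-1}\operatorname{tr}(H\Lambda'\Lambda'^\top)$ over $\Lambda'$. Therefore $\Phi(\Lambda)$ is at least this expression for every $\Lambda'$, and in particular $\Phi(\Lambda)\ge0$. When $\pi=1$, we have $b=0$, and (S17) gives $r\Phi(\Lambda')=\mathrm E\{\Gamma(\Lambda'V)\mid\mathcal F\}$. Thus $\mathrm E\{\pi r\Phi(\Lambda)\}$ is at least the first term on the right side of the lemma.

*Step 3: the remainder.* We have $\mathrm E\{\Gamma(h_3)\mid\mathcal F\}=\pi\widetilde{\mathrm E}\,\Gamma(h_3)$. Moreover,
$$x\le\pi^{-1/4}\{\mathrm E(|\xi|^4\mid\mathcal F)\}^{1/4},\qquad \pi^{1/4}\kappa^2\le C,\qquad rs_0^2\le m\ell\Omega^2S .$$
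Multiply the remainder in (S18) by $\pi$ and take its unconditional expectation. By the Cauchy-Schwarz inequality, (S2) and (S5), the result is at most
$$C\ell^{11}r^{-1/4}\,\mathrm E\Big(\pi^{1/2}\big[rs_0^2+\{\mathrm E(|\xi|^4\mid\mathcal F)\}^{1/2}\big]\Big)\le C\ell^{12}r^{-1/4}S\operatorname{pr}(\mathcal E)^{1/2}.$$

It remains to bound $\operatorname{pr}(\mathcal E)$. The statistic $d$ is at most $C$ times the Euclidean norm of the array of cell means. It is unchanged when $\widehat\mu(z)$ is subtracted from every cell mean under $z$. On $\mathcal E$, therefore,
$$d\le C\ell\sqrt r\,s_0\le C\ell^{3/2}\Omega\sqrt S .$$
By (S9), this forces $\Omega\ge c\ell^{-3/2}\sqrt{D/S}$. Markov's inequality for $\Omega^4$ gives $\operatorname{pr}(\mathcal E)\le C\ell^6S^2/D^2$. The expected remainder is thus at most $C\ell^{15}r^{-1/4}S^2/D$. $\square$
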